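# A Short Proof of the Query Complexity of Adaptive Mode Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short proof of the theorem of Singhal, Pirojiwala and Karamchandani on adaptively finding the point with the smallest $k^{th}$ nearest neighbour distance. The proof rests on one deterministic fact: at each step, a sampled neighbour has a confidence interval containing the whole confidence interval of the $k^{th}$ neighbour distance. No sample complexity theorem for bandits is needed, and the only external result used is Hoeffding's maximal inequality.**

## I. INTRODUCTION

The data point closest to its own $k^{th}$ nearest neighbour is a standard estimate of the mode of a density. The main result of [1], its Theorem 2, says that an adaptive algorithm finds this point with high probability, within an instance-dependent number of queries. The proof there splits the work on each point into two phases and imports a bandit theorem for each. We replace both imports with one elementary lemma about intervals.

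First, we recall the problem and the algorithm. Next, we prove correctness. Finally, we prove the query bound, with the confidence intervals of [1] and for every value of $k$ and $num\_steps$.

One correction to [1] is necessary. Its pseudocode stops sampling for a point once that point's $k^{th}$ neighbour has been identified, so it can loop forever (Appendix A). We prove the query bound and the correctness of any output for both the printed algorithm and a one-line repair. We also prove that the repaired algorithm always terminates. The authors' later algorithm [2] contains the same repair.

## II. RELATED WORK

[3] analyses the $k$-NN mode estimator. [1] bounds the cost of computing it by combining the adaptive $k$-NN theorem of [4] with the best-arm analysis in [5]. [4] in turn follows the LUCB analysis of [6], which places a threshold midway between two distances and shows that some sampled arm is "bad" relative to it. [2] treats a modified algorithm using two such thresholds, a three-case bad event and two auxiliary lemmas, and then invokes [5] for the outer loop. Our proof needs no phases, midpoints or bad events.

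The following ideas are borrowed. [6] counts steps by charging each to an insufficiently sampled arm. [7] shows that, until LUCB stops, a fixed threshold lies in the interval of a sampled arm. Closest to our argument are [8] and [9], whose game tree algorithms are designed to sample a leaf whose interval contains the interval of the value being estimated (see Assumption 2(ii) of [8]). Our contribution is the observation that the rule of [1], although defined differently, already has this containment property in both phases. Lemma 1 below is the standard peeling argument [11], [12], and Theorem 1 is a shortened form of the correctness argument of [1].

## III. PROBLEM FORMULATION

Let $\mathcal X=\{\mathbf x_1,\dots,\mathbf x_n\}\subset\mathbb R^m$ with $\|\mathbf x_i\|_\infty\le 1/2$, and let $1\le k\le n-1$. Denote the points other than $\mathbf x_i$ by $\mathbf x^i_1,\dots,\mathbf x^i_{n-1}$, and put

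$$d^i_j=\frac1m\|\mathbf x_i-\mathbf x^i_j\|_2^2\in[0,1].$$

For the analysis, we number them so that $d^i_1\le\dots\le d^i_{n-1}$. A *mode* is a point $\mathbf x_i$ minimizing $d^i_k$. Ties are allowed.

We work in Regime 1 of [1], which is the setting of its theorem. A query returns the squared difference of two points in one coordinate. For a uniformly random coordinate, the answer for the pair $(i,j)$ lies in $[0,1]$ and has mean $d^i_j$.

## IV. ALGORITHM FOR REGIME 1

Fix $0<\delta\le1/2$, and put $\delta'=\delta/(n(n-1))$ and

$$\beta(t)=\log(1/\delta')+3\log\log(1/\delta')+1.5\log(1+\log t).$$

Each ordered pair $(i,j)$ has a counter $T_j$ and an estimate $\widehat d_j$. We omit $i$ when it is fixed. *Sampling* a pair increases its counter by one.

- If the new counter is below $m$, a fresh random coordinate is queried, and $\widehat d_j$ is the mean of the answers so far.
- If the new counter equals $m$, the distance is computed using $m$ queries. The pair is then *exact* and, as in [4], has confidence radius zero. Further requests to sample it do nothing.

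A pair therefore costs at most $2T_j$ queries in total. Its confidence interval is

$$I_j=[L_j,U_j]=[\widehat d_j-\alpha(T_j),\ \widehat d_j+\alpha(T_j)],\qquad 
\alpha(t)=\begin{cases}\sqrt{2\beta(t)/t}&t<m,\\0&t=m.\end{cases}$$

Let $A_i$ be the $k^{th}$ smallest $L_j$ and $B_i$ the $k^{th}$ smallest $U_j$. The interval for $d^i_k$ is $J_i=[A_i,B_i]$. In both procedures below, ties are broken arbitrarily.

**Algorithm 1** AdaptiveModeEstimation

1. For each $i$, sample every neighbour once, then run Step($i$) $num\_steps\ge1$ times.
2. Let $b_1$ minimize $A_i$, and let $b_2$ minimize $A_i$ over $i\ne b_1$.
3. If $B_{b_1}\le A_{b_2}$, return $\mathbf x_{b_1}$. Otherwise run Step($b_1$) $num\_steps$ times and go to line 2.

**Algorithm 2** Step($i$)

1. Let $S$ consist of the $k$ neighbours with the smallest estimates. Let $p$ maximize $U_j$ over $S$, let $q$ minimize $L_j$ outside $S$, and let $r$ maximize $U_j$ over $S\setminus\{p\}$. Put $L_q=\infty$ if $k=n-1$, and $U_r=-\infty$ if $k=1$.
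2. If $U_p\ge L_q$, select $p$ and $q$.
3. Otherwise, if $U_r\ge L_p$, select $p$ and $r$.
4. Otherwise, select $p$ alone.
5. Sample the selected neighbours.

Line 2 is the rule of AdaptiveKNN in [1], with $p=q_1$ and $q=q_2$. Line 3 is FindKthBest, because when $U_p<L_q$ the neighbours $p$ and $r$ have the $k^{th}$ and $(k-1)^{th}$ smallest upper bounds. Line 4 is the repair. The *printed version* selects nothing there.

## V. CORRECTNESS OF ALGORITHM 1

We use Hoeffding's maximal inequality [10]. If $X_1,X_2,\dots$ are independent with values in $[0,1]$, and $Z_t=\sum_{u\le t}(X_u-\mathbb EX_u)$, then for $x>0$,

$$\mathbb P\Big(\max_{t\le N}|Z_t|\ge x\Big)\le2e^{-2x^2/N}.\tag{1}$$

***Lemma 1:*** *Let $\mathcal E$ be the event that $d^i_j\in I_j$ for every pair throughout the run. Then $\mathbb P(\mathcal E)\ge1-\delta$.*

*Proof:* Draw an infinite sequence of independent answers for each pair in advance. An exact interval cannot fail. A failure at a count $t<m$ with $2^\ell\le t<2^{\ell+1}$ requires $|Z_t|>\sqrt{2t\beta(t)}\ge\sqrt{2^{\ell+1}\beta(2^\ell)}$. By eq. 1 with $N=2^{\ell+1}$, a given pair ever fails with probability at most

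$$\sum_{\ell\ge0}2e^{-2\beta(2^\ell)}\le2\delta'^2\sum_{\ell\ge0}(1+\ell\log2)^{-3}\le2\delta'^2\Big(1+\frac1{2\log 2}\Big)\le\delta',$$

where we used $\delta'\le1/4$. Now sum over the $n(n-1)$ pairs. ∎

***Theorem 1:*** *On $\mathcal E$, in either version of the algorithm, $d^i_k\in J_i$ always holds and any returned point is a mode.*

*Proof:* The $k^{th}$ smallest entry of a vector is nondecreasing in each coordinate, so $A_i\le d^i_k\le B_i$. At termination, every $i\ne b_1$ satisfies $d^{b_1}_k\le B_{b_1}\le A_{b_2}\le A_i\le d^i_k$. ∎

## VI. QUERY COMPLEXITY

Define

$$g_{i,j}=|d^i_j-d^i_k|,\qquad h(g)=\min\big\{m,\ g^{-2}\big(16\beta(g^{-2})+145\big)\big\},\qquad h(0)=m.$$

***Theorem 2:*** *Algorithm 1 always terminates. With probability at least $1-\delta$, it returns a mode and its number of queries is at most*

$$4\sum_{i=1}^n\sum_{j=1}^{n-1}h(g_{i,j})=\widetilde O\Bigg(\sum_{i=1}^n\sum_{j=1}^{n-1}\min\big(g_{i,j}^{-2},m\big)\Bigg).\tag{2}$$

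*With the same probability, the printed version obeys eq. 2 over its entire run, and any point it returns is a mode. Here $\widetilde O$ hides factors logarithmic in $n/\delta$ and doubly logarithmic in the inverse gaps.*

In the notation of [1, eqs. 20–23], $g_{i,j}=\Delta_{i,j}$ for $j\ge k$ and $g_{i,j}=|\Delta^*_{i,j}|$ for $j<k$. Each term on the right of eq. 2 is thus a distinct term of the bound in [1], so eq. 2 implies that bound.

The proof uses the following lemma, which involves neither probability nor the true distances.

***Lemma 2:*** *At the start of Step($i$), some selected neighbour $w$ satisfies $J_i\subseteq I_w$. If the step makes a query, $w$ can be chosen inexact.*

*Proof:* All $k$ members of $S$ have upper bounds at most $U_p$. Only the $k-1$ members of $S\setminus\{p\}$ can have lower bounds below $\min(L_p,L_q)$. Hence

$$J_i\subseteq[\min(L_p,L_q),\ U_p].\tag{3}$$

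If $L_p\le L_q$, the right side is $I_p$, and we take $w=p$. If $L_q<L_p$, then line 2 selects $q$. Since $\widehat d_q\ge\widehat d_p$,

$$U_q=2\widehat d_q-L_q>2\widehat d_p-L_p=U_p.$$

So $I_q$ has positive length and contains $J_i$, and we take $w=q$.

Finally, suppose that $w=p$ is exact but the step makes a query. Then an inexact $q$ or $r$ is selected. Since $U_r\le U_p=L_p\le L_q$, the test that selected it holds with equality. Its interval therefore contains the single point of $I_p$, and we take it as $w$ instead. ∎

*Proof of Theorem 2:*

**Termination.** If the stopping test fails, then $B_{b_1}>A_{b_2}\ge A_{b_1}$, so $J_{b_1}$ has positive length. By Lemma 2, the next step selects an interval of positive length and so increases a counter. Counters never exceed $m$, so this happens only finitely often.

**Number of queries.** Assume $\mathcal E$, so that any output is a mode by Theorem 1. From now on we consider only steps that make a query, so the argument applies to both versions.

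Charge each such step to the inexact pair $(i,w)$ given by Lemma 2. The interval $I_w$ contains both $d^i_w$ and $d^i_k$, so

$$g_{i,w}\le2\alpha(T_w).\tag{4}$$

The step then increases $T_w$. Hence the pair $(i,j)$ is charged at most $\tau(g_{i,j})$ times, where $\tau(g)$ counts the integers $1\le t<m$ with $g\le2\alpha(t)$. Counters start at one, and a step increases at most two of them. The number of queries is therefore at most

$$2\sum_{i,j}T_j\le2\Big(n(n-1)+2\sum_{i,j}\tau(g_{i,j})\Big)\le4\sum_{i,j}\big(1+\tau(g_{i,j})\big).\tag{5}$$

It remains to check that $1+\tau(g)\le h(g)$. Clearly $1+\tau(g)\le m$. For $0<g\le1$, put $a=g^{-2}\ge1$ and write a counted integer as $t=ax$, so that $x\le8\beta(ax)$. If $x\ge1$, then $1+\log(ax)\le(1+\log a)(1+\log x)$ and $\log(1+\log x)\le\sqrt x$. Thus

$$x\le8\beta(a)+12\sqrt x\le8\beta(a)+x/2+72.$$

So $x\le16\beta(a)+144$, which also holds if $x<1$. This gives $1+\tau(g)\le a(16\beta(a)+145)$. ∎

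The same argument shows that the algorithm can discard a point without identifying its $k^{th}$ neighbour. The bounds of [1] and [2] pay for that identification at every point.

***Corollary 1:*** *Let $d^*=\min_i d^i_k$. If $num\_steps=1$, then on $\mathcal E$ the number of queries is at most*

$$4n+4\sum_{i,j}h\big(\max\{g_{i,j},\ d^i_k-d^*\}\big).$$

*Proof:* The $n$ initial steps contribute at most $4n$ to eq. 5. Every later step has $i=b_1$, so $A_i\le d^*\le d^i_k\le B_i$. Thus $I_w$ also contains $d^*$, and eq. 4 holds with the larger gap. ∎

## VII. FUTURE WORK

Corollary 1 uses the fact that $b_1$ is recomputed after every step. We do not know whether it holds for larger $num\_steps$ with only an additive loss of order $n\cdot num\_steps$. Regime 2 of [1], where distances cannot be computed exactly, is outside the theorem considered here and would need a different termination argument.

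## APPENDIX A
## THE PRINTED VERSION NEED NOT TERMINATE

This appendix explains why line 4 is needed. It is not used in the proofs above.

Take $n=4$, $k=2$ and $\mathbf x_i=a_i(1,\dots,1)$, where

$$(a_1,a_2,a_3,a_4)=(-0.5,\ -0.1,\ 0.1,\ 0.5-\varepsilon),\qquad0<\varepsilon\le0.01.$$

Every query returns the true distance, and the three distances from any one point differ pairwise by more than $0.1$. The values $d^i_k$ are $0.36$, $0.16$, $(0.4-\varepsilon)^2$ and $(0.6-\varepsilon)^2$. So $\mathbf x_3$ is the unique mode, and $d^*>0.16-\varepsilon$.

Let $M$ be the number of positive integers $t$ with $\sqrt{2\beta(t)/t}>0.05$. It is finite and depends only on $\delta$. In the printed version, a step that makes a query selects two intersecting intervals, so one of them has radius above $0.05$. Each point therefore has at most $3M$ such steps, and no counter exceeds $3M+1$. Choose

$$m>3M+1,\qquad\rho=\min_{1\le t\le3M+1}\sqrt{2\beta(t)/t},\qquad\varepsilon=\min(\rho,0.01).$$

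All radii then stay at least $\rho$. At any stopping test, pick $i\in\{2,3\}\setminus\{b_1\}$. We have

$$B_{b_1}\ge d^*+\rho>0.16\ge d^i_k\ge A_i\ge A_{b_2}.$$

The test always fails, so the printed version never returns. ∎
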